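\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{obs}{Observation}

\newcommand{\scg}{\textsc{Shortest Connection Game}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{The Shortest Connection Game is \PSPACE-Complete\\ on Cactus Graphs and on Planar Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \scg, two players alternately extend their own paths in a directed graph until the paths meet, and each pays for its own edges. Darmann, Pferschy and Schauer proved that deciding whether the equilibrium costs meet given bounds is \PSPACE-complete on bipartite graphs. For cactus graphs and for acyclic graphs they obtained \NP-hardness.

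We prove \PSPACE-completeness for both classes. If vertices may be revisited, it holds on bipartite cactus graphs of pathwidth two and maximum degree six with only two edges of nonzero cost. With or without a restriction to simple paths, it holds on planar bipartite acyclic graphs of treewidth at most three with costs $0$ and $1$. The degree bound in the first result and the treewidth bound in the second are optimal unless $\textsf{P}=\PSPACE$: we give polynomial time algorithms for cactus graphs of maximum degree at most five and, for simple paths, for all graphs of treewidth at most two. The latter settles the question of Darmann, Pferschy and Schauer on outerplanar and series-parallel graphs.

\medskip\noindent
\emph{Keywords:} shortest connection game, subgame perfect equilibrium, computational complexity, cactus graph, treewidth
\end{abstract}

\section{Introduction}

We study \scg, which is due to Darmann, Pferschy and Schauer~\cite{DPS}. It is played on a loopless directed graph $G=(V,E)$ with nonnegative edge costs and two distinct vertices $s,t$. Player $A$ starts at $s$ and player $B$ at $t$. Beginning with $A$, they alternately move along an edge that leaves their current vertex. Passing is not allowed. Play stops when a player enters a vertex that the opponent has visited, and such a play is called \emph{feasible}. Each player wants to minimize the total cost of the edges it has traversed.

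The moves are subject to the following rules from~\cite{DPS}.
\begin{quote}
\textbf{(R1)} A move is allowed only if the play can still be completed to a feasible play afterwards.

\textbf{(R2)} No edge is traversed twice.
\end{quote}
In particular, (R1) forbids a move after which one of the players is bound to get stuck before the paths meet. These two rules are always in force. A third one is optional.
\begin{quote}
\textbf{(R3)} No player visits a vertex twice.
\end{quote}
On acyclic graphs, (R2) and (R3) hold automatically. Apart from acyclicity, graph properties such as degree, planarity and treewidth refer to the undirected multigraph underlying $G$. A \emph{cactus} is a connected graph in which no edge lies on two simple cycles. A \emph{trail} is a directed walk without repeated edges. Its \emph{length} is its number of edges, which should be distinguished from its cost.

\subsection{Game Theoretic Setting}

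\emph{Round} $\tau$ consists of the $\tau$-th move of $A$ followed by the $\tau$-th move of $B$. A player is at $v$ \emph{at time} $\tau$ if its $\tau$-th move ends in $v$. By (R1), the nodes of the game tree are the initial parts of feasible plays. Equivalently, one may drop (R1) and charge both players $\infty$ whenever the player to move is stuck.

The solution concept is the subgame perfect equilibrium in pure strategies, obtained by backward induction. We simply call it an \emph{equilibrium}. As in~\cite{DPS}, an indifferent player chooses an option that is cheapest for the opponent, which makes the pair of equilibrium costs unique. Our hardness proofs are valid for every way of breaking ties. In a pair of costs, the cost of $A$ comes first.

Rule (R1) lets the players constrain each other even when they are far apart.

\begin{example}
Let $A$ have a path of length $4$ and cost $0$ from $s$ to a sink $z$, and attach a directed cycle of length $4$ and cost $1$ to its middle vertex. Let $B$ have two paths from $t$ to $z$, one of length $4$ and cost $1$, the other of length $8$ and cost $0$. The players must reach $z$ in the same round. Player $B$ enters the long path in round~1 and so obliges $A$ to go around the cycle. The costs are $(1,0)$. If the cycle is attached to $s$ instead, then $A$ decides first and omits it, and the costs are $(0,1)$.
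\end{example}

Although the game is not zero-sum, our instances can be analyzed in terms of winning and losing.

\begin{lemma}\label{lem:win}
Let the leaves of a finite game tree be divided into wins for $A$ and wins for $B$. Suppose that each player pays strictly less in each of its own wins than in each win of the opponent. Then every equilibrium ends in a win for the player who can force a win.
\end{lemma}

\begin{proof}
Use induction from the leaves. The player to move chooses a child whose equilibrium outcome is its own win whenever such a child exists.
\end{proof}

\subsection{Related Literature and Our Contribution}

Darmann, Pferschy and Schauer~\cite{DPS} showed that \scg\ is \PSPACE-complete on bipartite graphs, with or without (R3). They also proved strong \NP-hardness on acyclic bipartite graphs and, without (R3), on cactus graphs. They solved the game in polynomial time on trees and, under (R3), on cactus graphs. They asked for its complexity under (R3) on outerplanar and series-parallel graphs, and suspected that even small generalizations of cactus graphs are hard. We know of no later improvement of these results.

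We strengthen their \PSPACE-completeness theorem in two ways, and each of them replaces one of the \NP-hardness results. Two algorithms then show how far the restrictions can be pushed. Table~\ref{tab:results} gives the comparison. Under (R3), outerplanar and series-parallel graphs are easy, since they have treewidth at most two. The suspicion in~\cite{DPS} is nevertheless correct in another sense: deleting two vertices turns our hard acyclic instances into a disjoint union of two cactus graphs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{3.7cm}|p{3.1cm}|p{7.1cm}|}
\hline
Setting & Result in~\cite{DPS} & This paper\\ \hline\hline
cactus, without (R3) & strongly \NP-hard & \PSPACE-complete, even if bipartite, of pathwidth $2$ and of maximum degree $6$ (Theorem~\ref{th:cactus}); polynomial for maximum degree $\le5$ (Theorem~\ref{th:deg5})\\ \hline
acyclic bipartite & strongly \NP-hard & \PSPACE-complete, even if planar and of treewidth $\le3$ (Theorem~\ref{th:dag})\\ \hline
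treewidth $\le2$, with (R3) & polynomial on cacti & polynomial (Theorem~\ref{th:tw2})\\ \hline
\end{tabular}
\caption{Complexity of \scg.}\label{tab:results}
\end{table}

In the related \textsc{Shortest Path Game} the players move a common token. That game is polynomial on acyclic graphs and on cactus graphs~\cite{DPSpath}. \textsc{Geography} also has a common token and is \PSPACE-complete~\cite{Sch}. Bodlaender~\cite{Bod} solved its vertex version in linear time for bounded treewidth. He did the same for its edge version on cactus graphs and on graphs of bounded treewidth and degree. By Theorems~\ref{th:cactus} and~\ref{th:dag}, none of these three results carries over to \scg\ unless $\textsf{P}=\PSPACE$. Without a degree bound, the edge version is \textsf{XNLP}-hard when parameterized by pathwidth~\cite{HV}. The partizan versions of \textsc{Geography}, with one token per player, are \PSPACE-complete on directed graphs and \NP-hard on acyclic graphs~\cite{FS}. They are also \PSPACE-complete on undirected graphs~\cite{FG,Oka}.

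Two ideas in our reductions come from~\cite{DPS}. One is to synchronize the players in a cactus by cycle lengths and a common sink. The other is a dead end with an expensive last edge, which $A$ is spared if $B$ reaches the path of $A$ early enough. Recording a truth assignment in a chain of two-way choices goes back to~\cite{Sch}.

The difficulty on a cactus is that the players interact only through one equation between lengths. Games about such an equation are \PSPACE-complete when the numbers are binary~\cite{FJ}. Our lengths are in effect unary, so a sum can carry only logarithmically many bits. We therefore store the assignment in the set of unused cycles and let the equation inspect at most four of them. The lengths form a Sidon-type set, obtained by the standard power sum construction (see~\cite{BC} for classical results on such sets).

Our algorithms bound the number of essentially different positions. Fleischer and Woeginger~\cite{FW} took this approach for the Honey-Bee game on outerplanar graphs.

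\section{Hardness Results for \scg}

The decision problem is the one considered in~\cite{DPS}.
\begin{quote}
\scg

\textbf{Input:} A directed graph $G$ with nonnegative edge costs, start vertices $s,t$ for which a feasible play exists, and bounds $C_A,C_B$.

\textbf{Question:} Are the equilibrium costs of $A$ and $B$ at most $C_A$ and $C_B$, respectively?
\end{quote}
The game tree has polynomial height and can be evaluated depth-first, so the problem is in \PSPACE~\cite{DPS}. Both reductions start from the following \PSPACE-complete problem~\cite{SM}.
\begin{quote}
\textsc{Quantified $3$-Sat}

\textbf{Input:} A formula $\Phi=\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n: C_1\wedge\dots\wedge C_m$ with three literals per clause.

\textbf{Question:} Is $\Phi$ true?
\end{quote}
In the \emph{evaluation game} of $\Phi$ the variables are set in order, those with odd index by $A$ and those with even index by $B$. Player $A$ can force all clauses to be satisfied if and only if $\Phi$ is true. A player \emph{owns} the literals of the variables it sets.

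\subsection{\PSPACE-Completeness for Bipartite Cactus Graphs}

We first turn $\Phi$ into a game $\Gamma$ whose result is certified by at most three literals. Let $\ell_1,\dots,\ell_{2n}$ be the literals $x_1,\bar x_1,\dots,x_n,\bar x_n$ in this order. Let $N_j$ be the set of negations of the universal literals in $C_j$. A \emph{challenge} is a number $q\in\{0,1,\dots,m+n/2\}$. The \emph{answers} are the following triples $(q,S,X)$, each consisting of a challenge, a set of at most three literals and a player:
\begin{itemize}
\item $(0,\emptyset,A)$;
\item for $1\le j\le m$, the triple $(j,N_j,B)$ and the triples $(j,\{\ell\},A)$ with $\ell\in C_j$;
\item for $1\le i\le n/2$, the triple $(m+i,\{x_{2i-1},\bar x_{2i-1}\},B)$.
\end{itemize}
The game $\Gamma$ has three stages.
\begin{enumerate}
\item For $j=1,\dots,2n$, the owner of $\ell_j$ \emph{keeps} or \emph{discards} it. Afterwards an answer $(q,S,X)$ is \emph{available} if all literals in $S$ were kept.
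\item $B$ names a challenge $q$ that has an available answer. Challenge $0$ always qualifies.
\item $A$ selects an available answer $(q,S,X)$ to this challenge, and player $X$ wins.
\end{enumerate}

\begin{lemma}\label{lem:gamma}
Player $A$ can force a win in $\Gamma$ if and only if $\Phi$ is true.
\end{lemma}

\begin{proof}
Regard the variable $x_i$ as true exactly when the positive literal $x_i$ is kept. A player can follow a strategy for the evaluation game by keeping, for each of its variables, only the literal that is to be true.

Let $\Phi$ be true and let $A$ follow a winning strategy in this way. Then $B$ cannot name a challenge $q>m$, and challenge $0$ is won by $A$. Suppose that $B$ names $j\in\{1,\dots,m\}$. We may assume that $(j,N_j,B)$ is available, since all other answers to $j$ are wins for $A$. Let $\ell$ be a true literal of $C_j$. It is not a negative universal literal $\bar x_i$, because then $x_i\in N_j$ would be kept and $\ell$ would be false. Hence $\ell$ is positive or existential, and in both cases it was kept. So $A$ wins with $(j,\{\ell\},A)$.

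Let $\Phi$ be false and let $B$ follow a winning strategy. If $A$ keeps both literals of some $x_{2i-1}$, then $B$ wins by naming $m+i$. Otherwise every kept literal is true. Let $C_j$ be a false clause. None of its literals was kept. The literals in $N_j$ are true and belong to $B$, so they were kept. Thus $(j,N_j,B)$ is the only available answer to $j$, and $B$ wins.
\end{proof}

Next we encode the answers by numbers of polynomial size. Let $U=\{u_1,\dots,u_N\}$, with $N=2n+2$, consist of the literals and two further items $\pi_A,\pi_B$, owned by $A$ and $B$ respectively. For $R\subseteq U$, let $R_A$ and $R_B$ be the parts of $R$ owned by the two players. Functions on $U$ are extended to subsets by summation. Put
\[
M=N^5+1,\qquad \omega(u_i)=4\sum_{k=0}^{4}i^kM^k,\qquad W=\omega(U)+4 .
\]
Let $\lambda(u)=\omega(u)$ for $u\in U_A$ and $\lambda(u)=W\omega(u)$ for $u\in U_B$. For a challenge $q$ and a set $R\subseteq U$ define
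\[
\code(q,R)=qW^2-\lambda(R_B)+\lambda(R_A).
\]

\begin{lemma}\label{lem:code}
If $\code(q,R)=\code(q',R')$ and $|R'|\le4$, then $q=q'$ and $R=R'$.
\end{lemma}

\begin{proof}
Every subset of $U$ has $\omega$-weight in $[0,W)$. Reducing the equation modulo $W$ gives $\omega(R_A)=\omega(R'_A)$. Cancelling these terms, dividing by $W$ and reducing again gives $\omega(R_B)=\omega(R'_B)$. Then also $q=q'$.

For $S\subseteq U$, the sums $\sum_{u_i\in S}i^k$ with $0\le k\le4$ are smaller than $M$. They are therefore the digits of $\omega(S)/4$ in base $M$. Hence the index sets of $R_A$ and $R'_A$ have the same cardinality, which is at most four, and the same first four power sums. By Newton's identities they are the root sets of the same polynomial, so $R_A=R'_A$. In the same way $R_B=R'_B$.
\end{proof}

For an answer $\rho=(q,S,X)$ let $f(\rho)=\code(q,S\cup\{\pi_X\})$. This is a multiple of $4$ with $0<f(\rho)<(q+1)W^2$. By Lemma~\ref{lem:code}, different answers have different values. Let $f_0$ be the smallest of these values.

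\begin{theorem}\label{th:cactus}
Without (R3), \scg\ is \PSPACE-complete on bipartite cactus graphs of pathwidth two and maximum degree six. This holds even if two edges have cost $1$, all other edges have cost $0$, and every feasible play has costs $(0,1)$ or $(1,0)$.
\end{theorem}

\begin{proof}
We construct an instance whose game tree is essentially that of $\Gamma$.

\step{Part 1: Construction of Graph $G$.}
Let $0=d_0<d_1<\dots<d_r$ be multiples of $4$. A \emph{selector} for these numbers at a vertex $y_0$ is a chain of directed cycles $Z_1,\dots,Z_r$. The cycle $Z_i$ has length $d_i-d_{i-1}$ and consists of $y_{i-1}$ and new vertices, one of which is named $y_i$. A closed trail from $y_0$ in the selector traverses exactly $Z_1,\dots,Z_i$ for some $0\le i\le r$. For each $i$ there is one such trail, and its length is $d_i$.

Put $L=(m+n+2)W^2$. The graph $G$ is built as follows.
\begin{itemize}
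\item Take two disjoint directed paths. The first passes through $s=a_0,a_1,\dots,a_{4n+3}$ and the second through $t=b_0,b_1,\dots,b_{4n+3}$, with $L$ edges between consecutive named vertices.
\item Extend both paths to a common sink $z$, the first by $L+f_0+\lambda(U_B)$ edges and the second by $L+\lambda(U_A)$ edges. We call the two routes from $s$ and $t$ to $z$ the \emph{spines}.
\item For $1\le j\le 2n$, identify $a_j$ with $a_{4n+3-j}$ if $A$ owns $\ell_j$, and identify $b_j$ with $b_{4n+3-j}$ if $B$ owns $\ell_j$. Call the resulting vertex $v_j$.
\item For every item $u\in U$ attach a new directed cycle of length $\lambda(u)$, the \emph{petal} of $u$. The petal of $\ell_j$ is attached at $v_j$, that of $\pi_A$ at $a_{4n+3}$, and that of $\pi_B$ at $b_{4n+3}$.
\item At $b_{2n+1}$ attach a selector for the numbers $qW^2$, where $q$ ranges over the challenges. At $a_{2n+2}$ attach a selector for the numbers $f(\rho)-f_0$, where $\rho$ ranges over the answers.
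\end{itemize}
One edge in each of the petals of $\pi_A$ and $\pi_B$ has cost $1$. All other edges have cost $0$. Since $W=O(N^{25})$, the graph can be built in polynomial time.

The identified pairs on a spine are nested. They fold the spine into a chain of directed cycles, together with a path from the start vertex and a path to $z$, both attached at the first $v_j$ of that player. The selector continues this chain from its innermost cycle. Hence $G$ is a cactus. All cycle lengths are multiples of $4$, so $G$ is bipartite. The vertices $v_j$ have degree six, and all other vertices have degree at most four.

For the pathwidth, read $G$ from the far end of the selector of $A$, through $z$, to the far end of the selector of $B$. It is a sequence of cycles and paths. Each piece has an entry and an exit vertex, and the exit of one piece is the entry of the next. For a petal or an initial path, entry and exit coincide. Each piece has a path decomposition of width at most two with the entry in the first bag and the exit in the last bag. Concatenating these decompositions gives pathwidth two.

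\step{Part 2: The Feasible Plays.}
Only $z$ can be reached by both players, and $z$ is a sink. Thus a feasible play is a pair of trails $P_A$ from $s$ to $z$ and $P_B$ from $t$ to $z$ with $|P_A|-|P_B|\in\{0,1\}$.

A trail to $z$ follows its spine, with detours through petals and through the selector, except for one possibility. On its first visit to some $v_j$, before or after using the petal, it may leave along the part of the spine that follows the second visit. We call this a \emph{shortcut}. It omits $(4n+3-2j)L$ edges of the spine, and the trail cannot return to $v_j$. There is at most one shortcut, because every vertex $v_{j'}$ reached afterwards has been visited before.

Consider any two trails $P_A,P_B$ to $z$. Let $\alpha L$ and $\beta L$ be the numbers of spine edges they omit. Let $R$ be the set of items whose petals are not traversed. Let $f(\rho)-f_0$ and $qW^2$ be the numbers of edges used in the two selectors; both expressions can take the value $0$. Then
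\begin{align*}
|P_A|&=(4n+4-\alpha)L+\bigl[\lambda(U)-\lambda(R_A)+f(\rho)\bigr],\\
|P_B|&=(4n+4-\beta)L+\bigl[\lambda(U)-\lambda(R_B)+qW^2\bigr].
\end{align*}
Both lengths are multiples of $4$, so feasibility means that they are equal. As $\lambda(U)<W^2$, both brackets lie in $[0,L)$. Hence the pair is feasible if and only if
\[
\alpha=\beta\qquad\text{and}\qquad \code(q,R)=f(\rho).
\]
A nonzero value of $\alpha$ is $4n+3-2j$ for a literal $\ell_j$ of $A$, and a nonzero value of $\beta$ has this form for a literal of $B$. So the first condition says that nobody takes a shortcut. By Lemma~\ref{lem:code}, the second says that $\rho=(q,S,X)$ answers the challenge $q$ chosen by $B$, and that $R=S\cup\{\pi_X\}$.

Say that $\ell_j$ is \emph{discarded} if its petal is traversed on the first visit of the spine to $v_j$, and \emph{kept} otherwise. We have shown the following.

\begin{obs}\label{obs:plays}
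The feasible plays correspond bijectively to the pairs consisting of a set of kept literals and an available answer $(q,S,X)$. In such a play, the petals of the kept literals outside $S$ are traversed on the second visit. Player $X$ pays $0$ and the opponent pays $1$.
\end{obs}

\step{Part 3: The Reduction.}
It remains to check that the decisions are made in the same order as in $\Gamma$. The detours of each player have total length less than $L$. So in a feasible play, all choices at the $j$-th named position of a spine, including those inside a selector attached there, fall into rounds $jL+1,\dots,(j+1)L$. By Observation~\ref{obs:plays}, the game tree therefore branches as follows.
\begin{enumerate}
\item At positions $j=1,\dots,2n$, the owner of $\ell_j$ keeps or discards it. Both options satisfy (R1), because $(0,\emptyset,A)$ is always available.
\item At position $2n+1$, player $B$ fixes $q$ by a sequence of choices during which $A$ has no choice. Rule (R1) permits exactly the challenges with an available answer.
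\item At position $2n+2$, player $A$ fixes $\rho$ by a sequence of choices during which $B$ has no choice. Rule (R1) permits exactly the available answers to $q$.
\end{enumerate}
After that only one feasible completion remains. By Lemmas~\ref{lem:win} and~\ref{lem:gamma}, the equilibrium costs are $(0,1)$ if $\Phi$ is true and $(1,0)$ otherwise. We take $C_A=0$ and $C_B=1$.
\end{proof}

\subsection{Directed Acyclic Planar Graphs}

In an acyclic graph a player cannot return to its earlier choices. We therefore let $A$ record the entire assignment on its path, which $B$ inspects afterwards. Player $B$ dictates the values of the universal variables by threatening to end the game at the expense of $A$.

\begin{theorem}\label{th:dag}
With or without (R3), \scg\ is \PSPACE-complete on planar bipartite acyclic graphs of treewidth at most three with costs in $\{0,1\}$. This holds even if deleting two vertices leaves a disjoint union of two cactus graphs.
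\end{theorem}

\begin{proof}
Let $\Phi$ be given and put $T=16(n+1)$.

\step{Part 1: Construction of Graph $G$.}
All paths below are directed and have new inner vertices. Edges cost $0$ unless stated otherwise. A path of cost $c$ has cost $1$ on each of its \emph{last} $c$ edges. There are two special vertices $g$ and $h$, and $g$ is a sink.

The \emph{track of $A$} consists of
\begin{itemize}
\item a path of length $16$ from $s$ to $u_1$, whose last inner vertex is $p_*$;
\item for $1\le i\le n$, a \emph{short} path of length $4$ and a \emph{long} path of length $6$ from $u_i$ to $v_i$, where the last inner vertex of the long path is $p(x_i)$;
\item for $1\le i\le n$, a short path of length $4$ and a long path of length $6$ from $v_i$ to $w_i$, where the last inner vertex of the long path is $p(\bar x_i)$;
\item for $1\le i\le n$, a path of length $6$ from $w_i$ to $u_{i+1}$;
\item three \emph{dead ends} $D_0,D_1,D_2$ from $u_{n+1}$ to new sinks. The path $D_k$ has length $44m-4k$. The cost of $D_0$ is $1$, and the cost of each of $D_1,D_2$ is $2$.
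\end{itemize}
We add edges $(v_i,g)$ and $(w_i,g)$ of cost $1$ for $1\le i\le n$.

The \emph{track of $B$} consists of
\begin{itemize}
\item a path with consecutive vertices $t=b_0,b_1,\dots,b_{T-1}$;
\item for every even $i$ with $2\le i\le n$, a second branch $b_{16i-1},b'_{16i},\dots,b'_{16i+5},b_{16i+6}$.
\end{itemize}
We add edges to $g$, called \emph{exits}, from $b_{16i+7}$ and $b_{16i+11}$ for $1\le i\le n$. For even $i$ we also add exits from $b_{16i+3}$ and $b'_{16i+5}$.

The two tracks are linked through $h$ by
\begin{itemize}
\item for $1\le j\le m$, a \emph{clause path} from $b_{T-1}$ to $h$ of length $12(m+j)+1$ and cost $3(m-j)$;
\item for $3\le r\le 3m+3$, a path from $h$ of length $4(8m-r)$ and cost $r$, called \emph{probe} $r$.
\end{itemize}
Write the literals of $C_j$ as $\ell_{j,0},\ell_{j,1},\ell_{j,2}$. Probe $3j+k$ ends in $p(\ell_{j,k})$ for $1\le j\le m$ and $0\le k\le2$. Probe $3m+3$ ends in $p_*$. No path has a cost exceeding its length, and $G$ has polynomial size.

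\step{Part 2: Structure of $G$.}
The graph is acyclic, as one sees by listing the track of $B$, the clause paths, $h$, the probes, the track of $A$ and $g$ in this order. Deleting $g$ and $h$ leaves the two tracks with pendant paths, and these are cactus graphs.

For a vertex reachable from $s$, all paths from $s$ to it have the same parity. Use this parity as its color. For any other vertex, all paths from $t$ to it have the same parity, and we use the opposite one as its color. An edge between the two groups is an exit or the last edge of a probe. Its head has odd distance from $s$ and its tail has odd distance from $t$, so their colors differ. Hence $G$ is bipartite.

Add an auxiliary edge $gh$. The resulting graph is glued along $gh$ from two graphs: $G_1$, which contains the track of $A$ and the probes, and $G_2$, which contains the track of $B$ and the clause paths. Being planar and of treewidth at most three is preserved by gluing along an edge. It is also preserved by taking subgraphs, duplicating or subdividing edges, and attaching pendant paths.

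For $G_1$, take a path $p_*,u_1,v_1,w_1,u_2,\dots,u_{n+1}$ and join the adjacent vertices $g,h$ to all its vertices. This is a planar $3$-tree in which $h$ forms a face with each edge of the path. Insert $p(x_i)$ into the face $hu_iv_i$ and $p(\bar x_i)$ into the face $hv_iw_i$, and join each to the three corners. We still have a planar $3$-tree, and $G_1$ arises from it by the operations above.

For $G_2$, first retain only one clause path. Then $G_2-g$ is a cactus and hence outerplanar, so $G_2$ is planar and has treewidth at most three. The other clause paths are subdivided parallel copies of the retained one, whose inner vertices have degree two. Restoring them preserves both properties.

\step{Part 3: The Reduction.}
Player $A$ \emph{marks} a literal $\ell$ by visiting $p(\ell)$. Marked literals represent false literals. For even $i$, player $B$ chooses a branch in round $16i$. We say that $B$ \emph{demands} $x_i$ by taking the unprimed branch and demands $\bar x_i$ by taking the primed one. Player $A$ passes variable $i$ \emph{regularly} if it marks exactly one of $x_i,\bar x_i$, and this is the demanded literal when $i$ is even.

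As long as $A$ plays regularly, it is at $u_i$ at time $16i$. The demand for variable $i$ then comes after all choices for earlier variables and before the first choice of $A$ for variable $i$, which is made in round $16i+1$.

\begin{obs}\label{obs:exit}
In a round $\tau\le T$, rule (R1) forbids $A$ to enter $g$ before $B$ has done so. It allows $B$ to take an exit from its current vertex if and only if $A$ is at some $v_i$ or $w_i$ at time $\tau$.
\end{obs}

Indeed, $B$ has not yet reached $h$, so the only meeting point within reach of the next move is $g$. A player who enters $g$ first cannot move again, so the opponent must enter $g$ immediately. But $A$ can enter $g$ only in odd rounds, and exits can be taken only in even rounds.

Call a position in which $B$ is allowed to take an exit a \emph{catch}.

\begin{obs}\label{obs:catch}
From a catch, every equilibrium leads to total costs $(1,0)$.
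\end{obs}

By taking the exit, $B$ pays $0$ in total. So $B$ pays $0$ in equilibrium and does not complete a probe. Then the players meet at $g$, which costs $A$ exactly $1$.

Suppose that $A$ has passed all variables before $i$ regularly. Its options for variable $i$ are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
paths taken & marked & time at $v_i$ & time at $w_i$\\ \hline\hline
short, short & none & $16i+4$ & $16i+8$\\
short, long & $\bar x_i$ & $16i+4$ & $16i+10$\\
long, short & $x_i$ & $16i+6$ & $16i+10$\\
long, long & both & $16i+6$ & $16i+12$\\ \hline
\end{tabular}
\end{center}
Player $B$ has exits in rounds $16i+8$ and $16i+12$. It has one more in round $16i+4$ if it demands $x_i$, and in round $16i+6$ if it demands $\bar x_i$. By Observation~\ref{obs:exit}, regular play never leads to a catch, whereas the first irregular choice always does.

Now suppose that $A$ has passed all variables regularly. Player $B$ chooses a clause path $j$ in round $T$, and $A$ chooses a dead end $D_k$ in round $T+1$.

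\begin{obs}\label{obs:clause}
After $B$ has chosen clause path $j$, the equilibrium costs are $(1,3m)$ if all literals of $C_j$ are marked. Otherwise $A$ pays $0$ and $B$ pays between $3m+1$ and $3m+3$.
\end{obs}

To prove this, note that $A$ has no further choices on $D_k$ and can move until round $T+44m-4k$, but no longer. Player $B$ reaches $h$ at time $T+12(m+j)$ and chooses a probe. Write its number as $r=3j+k'$, where the integer $k'$ may be negative. The total cost of $B$ is then $3m+k'$, and $B$ reaches the end of the probe in round
\[
T+12(m+j)+4(8m-r)=T+44m-4k'.
\]
If $A$ has visited this vertex, the players meet there. Otherwise it is a vertex $p(\ell)$ whose only successor has been visited by $A$, and they meet one round later.

Thus the probe satisfies (R1) exactly if $k'>k$, or if $k'=k$ and $\ell_{j,k}$ is marked. Probe $3j+k+1$ always exists. Player $B$ takes the cheapest permitted probe, which leaves two cases.

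\emph{Case 1: $\ell_{j,k}$ is marked.} Then $k'=k$ and $A$ traverses all of $D_k$. The costs are $(1,3m)$ for $k=0$ and $(2,3m+k)$ for $k=1,2$.

\emph{Case 2: $\ell_{j,k}$ is not marked.} Then $k'=k+1$, and the game ends before $A$ uses any of the last three edges of $D_k$. The costs are $(0,3m+k+1)$.

So $A$ chooses an unmarked literal if there is one, and $k=0$ otherwise. This proves Observation~\ref{obs:clause}. It also shows that every demand, every regular choice and every clause path satisfies (R1).

Fix an equilibrium. Cut the game tree at the first catch or, in regular play, after the choice of the clause path, and give each new leaf its equilibrium costs. By Observations~\ref{obs:catch} and~\ref{obs:clause} there are two kinds of leaves. In a win for $A$, player $A$ pays $0$ and $B$ pays more than $3m$. In a win for $B$, player $A$ pays $1$ and $B$ pays at most $3m$. Lemma~\ref{lem:win} applies.

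In the truncated game, irregular choices lose for $A$. Under regular play the players set the variables as in the evaluation game. Then $B$ selects a clause and wins exactly if it is false. Hence $A$ pays $0$ if $\Phi$ is true and $1$ otherwise. We take $C_A=0$ and $C_B=3m+3$.
\end{proof}

In both reductions the equilibrium cost of $A$ is $0$ or $1$. On these instances it is therefore \PSPACE-hard to approximate that cost within any factor.

\section{Polynomial Algorithms for \scg}

Both algorithms perform backward induction and store the results under a short description of the position. We use the version of the game in which getting stuck costs $\infty$. A \emph{position} is an unfinished play. It consists of two vertex-disjoint trails, $P_A$ from $s$ to $a$ and $P_B$ from $t$ to $b$.

For a trail or undirected path $P$ and a vertex $v\notin V(P)$, let $K(P,v)$ be the vertex set of the component containing $v$ in the undirected graph underlying $G-V(P)$. A walk from $v$ meets $P$ for the first time exactly when it first leaves $K(P,v)$.

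We define the \emph{domain} $D_A$ of player $A$ as follows. Under (R3), it is the vertex set $K(P_A-a,a)$, where $P_A-a$ may be empty. Without (R3), it is the set of edges that lie on directed walks from $a$ in $G-E(P_A)$. The domain $D_B$ is defined in the same way. The \emph{signature} of the position consists of the player to move and
\[
a,\quad b,\quad K(P_B,a),\quad K(P_A,b),\quad D_A,\quad D_B .
\]

\begin{lemma}\label{lem:dp}
With or without (R3), the equilibrium costs and an equilibrium play can be computed in time polynomial in the input size and the number of signatures that occur.
\end{lemma}

\begin{proof}
A continuation of a position consists of two new walks, starting at $a$ and $b$. Under (R3), each must be a simple path within its player's domain. Without (R3), each must be a trail within that domain. Edges used by the opponent impose no further condition, since reaching the tail of such an edge ends the game. The game ends as soon as $A$ leaves $K(P_B,a)$, or $B$ leaves $K(P_A,b)$, or the two new walks meet.

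Positions with equal signatures therefore have identical trees of continuations, with identical remaining costs. Costs already paid are additive constants and affect neither preferences nor tie-breaking. Since the trees are finite, no position has the same signature as one of its proper descendants.

Evaluate positions recursively. If the player to move is stuck, the remaining costs are $(\infty,\infty)$. Otherwise, for each move, add its cost to the mover's entry in the value of the next position, where a finished play has value $(0,0)$. Choose a move that minimizes first the mover's cost and then the opponent's. Store the value and the move under the signature, which is computable by graph search. Each signature is expanded at most once.
\end{proof}

\subsection{Simple Paths on Graphs of Treewidth Two}

A series-parallel graph can have exponentially many paths. However, deleting a path can produce only a few different components.

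\begin{lemma}\label{lem:components}
Let $G$ have treewidth at most two and let $v\in V$. As $P$ ranges over the simple undirected paths that avoid $v$, the set $K(P,v)$ takes $O(|V|^2)$ different values.
\end{lemma}

\begin{proof}
We may assume that $|V|\ge3$ and that $P$ is nonempty. The simple graph underlying $G$ is a spanning subgraph of a $2$-tree $H$. If $K$ is the component of $H-V(P)$ containing $v$, then $K(P,v)$ is the component of $G[K]$ containing $v$. So it suffices to count the sets $K$. We use the following standard facts. The graph $H$ is connected, has $2|V|-3$ edges and has no $K_4$ minor. It is also chordal, so every cycle is a sum of triangles modulo $2$.

Shorten $P$ until both its ends $p,p'$ have a neighbor in $K$. This does not change $K$, and $p=p'$ is allowed. Choose a neighbor $y\in K$ of $p$. There are $O(|V|^2)$ possible triples $(y,p,p')$, and we show that the triple determines $K$.

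Let $uxz$ be a triangle with $u\in K$ and $x\in V(P)$. As a neighbor of $u$, the vertex $z$ lies in $K$ or on $P$. We claim the following.
\begin{quote}
$(*)$ The vertex $z$ lies on $P$ if and only if $z\in\{p,p'\}$, or one of $p,p'$ lies in a component of $H-\{u,x,z\}$ that is adjacent to both $u$ and $z$.
\end{quote}
Suppose that an end of $P$ lies in such a component $C$. Then $C$ is not adjacent to $x$, since $H$ has no $K_4$ minor. On its way from this end to $x$, the path $P$ must leave $C$ through $u$ or $z$. It avoids $u$, so it contains $z$.

Conversely, let $z$ be an inner vertex of $P$. Of the two parts of $P-z$, take the one that does not contain $x$. It lies in a single component $C$ of $H-\{u,x,z\}$, which is adjacent to $z$ and contains an end of $P$. This end has a neighbor in $K$. The set $K$ is connected, contains $u$, and avoids $x$ and $z$. Hence $C$ is adjacent to $u$. This proves $(*)$.

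Let $K',P'$ be a second pair with the same triple. Let $F$ be the set of edges between $K\cap K'$ and $V(P)\cap V(P')$. It contains $yp$. Suppose that a triangle $uxz$ has an edge $ux\in F$ with $u\in K\cap K'$. The criterion $(*)$ is the same for both pairs, so $z$ lies in $K\cap K'$ or in $V(P)\cap V(P')$. The triangle therefore has exactly two edges in $F$. Consequently every triangle, and hence every cycle, has an even number of edges in $F$.

Let $e\neq yp$ be an edge between $K$ and $V(P)$. There is a cycle consisting of $e$, $yp$, a path within $K$ and a subpath of $P$. The edges of these two paths are not in $F$, so $e\in F$. Thus $F$ is the set of all edges leaving $K$, and $K$ is the component of $H-F$ containing $y$. By symmetry the same holds for $K'$, so $K=K'$.
\end{proof}

\begin{theorem}\label{th:tw2}
Under (R3), the equilibrium costs and an equilibrium play of \scg\ can be computed in polynomial time on graphs of treewidth at most two. In particular, this holds under (R3) for outerplanar and series-parallel graphs. It also holds without (R3) for acyclic graphs of treewidth at most two.
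\end{theorem}

\begin{proof}
Fix $a$ and $b$. By Lemma~\ref{lem:components}, each of the four sets in a signature takes $O(|V|^2)$ values. Hence there are $O(|V|^{10})$ signatures, and Lemma~\ref{lem:dp} applies. On acyclic graphs, (R3) is automatic.
\end{proof}

\subsection{Cactus Graphs of Maximum Degree Five}

In the proof of Theorem~\ref{th:cactus}, information is stored at vertices that lie on three cycles. A degree bound of five excludes such vertices.

\begin{theorem}\label{th:deg5}
With or without (R3), the equilibrium costs and an equilibrium play of \scg\ can be computed in polynomial time on cactus graphs of maximum degree at most five.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:tw2} we may assume that (R3) is not imposed. In a cactus, at most two edges join two disjoint connected vertex sets, since otherwise one of these edges lies on two cycles. So $K(P_B,a)$ is determined by $a$ and at most two edges, and the same holds for $K(P_A,b)$. By Lemma~\ref{lem:dp} and symmetry, it remains to count the domains $D_A$.

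Let $H$ be the strongly connected component of $a$, and let $r$ be the first vertex of $P_A$ in $H$. Edges of $P_A$ before $r$ cannot be reached from $a$, and from $r$ on the trail stays in $H$. As $H$ is a strongly connected cactus, all its blocks are directed cycles. Hence each vertex has indegree at most two in $H$, and $H$ has a unique directed simple path $Q$ from $r$ to $a$. The edges of $P_A$ in $H$ decompose into $Q$ and some directed cycles, which we call \emph{used}.

Let $E'$ consist of the edges of $Q$ and of the used cycles through $r$ or $a$. For fixed $r$ and $a$ there are at most $16$ possibilities for $E'$. We claim that no directed walk from $a$ in $G-E'$ contains an edge of $P_A$. Then $D_A$ is determined by $a$ and $E'$, so there are $O(|V|^2)$ domains.

Suppose that such a walk ends with an edge $e$ of $P_A$. The walk stays in $H$, and $e$ lies on a used cycle. Take a shortest sequence of used cycles in which the first meets $Q$, consecutive cycles intersect, and the last contains $e$. Let $Z$ be the first cycle. Deleting the edges of $Z$ separates its vertices from one another, so $Z$ meets $Q$ in a single vertex $v$. Let $Y$ be the set of vertices of $H$ outside the component of $H-E(Z)$ that contains $Q$. The only edge of $H$ entering $Y$ is the edge $e_Z$ of $Z$ that leaves $v$. By the choice of the sequence, either $e=e_Z$ or the tail of $e$ lies in $Y$. In both cases the walk contains $e_Z$.

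If $v\in\{r,a\}$, then $e_Z\in E'$, a contradiction. Otherwise $v$ is an inner vertex of $Q$. Its two incoming edges in $H$ are an edge of $Q$ and an edge of $Z$ with tail in $Y$. Before it first uses $e_Z$, the walk must therefore enter $v$ along $Q$. This edge is in $E'$, again a contradiction.
\end{proof}

\section{Conclusion}

\scg\ attains its full complexity on both graph classes for which only \NP-hardness was known. For simple paths, and also for acyclic graphs, the game is polynomial up to treewidth two and \PSPACE-complete from treewidth three on. If vertices may be revisited, the game on cactus graphs is polynomial up to maximum degree five and \PSPACE-complete from maximum degree six on.

We have not tried to optimize the running time in Theorem~\ref{th:tw2}, which is far above the quadratic bound given in~\cite{DPS} for cactus graphs. Moreover, the instances of Theorem~\ref{th:dag} contain two vertices of unbounded degree. We leave open whether the game with simple paths remains hard at treewidth three when the degree is bounded.

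\end{document}
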